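\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bsep}{\beta^{\mathrm{sep}}}
\newcommand{\bcpl}{\beta^{\mathrm{cpl}}}

\title{Elementary Convergence of Sparse Sample-Based\\
Sum-of-Squares Programming via Bernstein Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse sum-of-squares (SOS) relaxations certify a global lower bound through
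many small local identities. Nezvadovitz and Rosen recently showed that these
identities can be imposed on samples, one clique at a time, if they are linked
by separator polynomials. Their convergence proof invokes the sparse
Positivstellensatz, whose short proof in turn invokes Weierstrass
approximation and a dense Positivstellensatz. In this work, we give a proof
that invokes none of the three. We expand the objective in the Bernstein basis
\emph{before} splitting it among the cliques. The splitting then consists of
taking minima in finite tables, and those minima are exactly the Bernstein
coefficients of the separators. The only outside facts needed are the binomial
theorem and the compactness of a cube. We also prove the accompanying
membership localization theorem, for arbitrary cliques, by setting variables
to zero. As a by-product, positivity with margin $\varepsilon$ on a box has
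sparse certificates of degree $O(1/\varepsilon)$, whatever the clique size.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Large polynomial optimization problems are usually assembled from terms and
constraints that each involve a small group of variables, called a
\emph{clique}. Sparse SOS relaxations use this structure to replace one large
semidefinite block with many small ones \cite{waki,lasserre}. Sample-based
relaxations save in a different way, by testing polynomial identities at
points of a variety \cite{lofberg,cifuentes}.

Nezvadovitz and Rosen \cite{nr} combine the two. In their hierarchy, every
clique has its own sampled equations, and cliques exchange cost through
\emph{separator polynomials} in their shared variables. Their main result has
two halves. The hierarchy converges to the global minimum. And under an
algebraic condition, their Membership Localization theorem shows that
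separating the equations loses nothing at any fixed level.

The convergence half rests on a chain of earlier results. Localization is
applied to a certificate supplied by the sparse Positivstellensatz. The
simplest proof of that theorem known to us, by Grimm, Netzer, and Schweighofer
\cite{gns}, first splits a positive polynomial into positive local pieces.
This requires a value function on each overlap, a proof that it is continuous,
and a polynomial approximation that uses up part of the positivity margin.
Each piece is then certified by a dense Positivstellensatz, which is taken for
granted.

In this work, we reverse the order of splitting and certifying. A polynomial
that is positive on a cube has a nonnegative table of Bernstein coefficients,
and this table is a sum of clique tables whenever the polynomial is a sum of
clique polynomials. Finite tables can be split exactly, and \emph{every} table
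is the coefficient table of a polynomial. So there is no value function to
approximate, and the pieces arrive already certified, with their separators
attached.

\subsection{Related Work}
\label{sec:related}

The sparse version of Putinar's Positivstellensatz \cite{putinar} is due to
Lasserre \cite{lasserre}, who glued measures with common marginals. Kojima and
Muramatsu \cite{km} removed his assumption of a nonempty interior. The closest
proof to ours is that of \cite{gns}, which assumes Cassier's
Positivstellensatz for the ball \cite{cassier}. Elementary proofs of the
latter go through P\'olya's theorem \cite{schweighofer,averkov}. Korda,
Magron, and R\'ios-Zertuche \cite{kmr} made \cite{gns} quantitative, again
splitting first and certifying afterward.

Our individual tools are all known. The penalty in Lemma~\ref{lem:penalty} is
Schweighofer's \cite{schweighofer}, and we use it exactly as in \cite{gns}.
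Identity \eqref{eq:ball} is standard; see \cite{averkov} for a variant.
Eventual positivity of Bernstein coefficients goes back to Bernstein and
Hausdorff; see \cite{garloff,dkl} for several variables.
Lemma~\ref{lem:elimination} is nonserial dynamic programming \cite{bertele},
and its induction is the finite counterpart of the one in \cite{gns}. Fixing
variables at a base point, as in Lemma~\ref{lem:zero}, is familiar from
anchored decompositions \cite{kuo}. Finite domains also underlie the tightness
results for finite constraint sets in \cite{nqtz} and the bounded-treewidth
linear programs of \cite{bm}. The step we have not found in earlier work is to
run the dynamic program on Bernstein coefficients, so that it outputs exact
polynomial certificates on a continuous domain.

\subsection{Contribution Outline}
\label{sec:outline}

Section~\ref{sec:foundation} defines the hierarchy and states the main result
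of \cite{nr} as Theorem~\ref{thm:main}. We then proceed as follows.
\begin{itemize}
\item In Section~\ref{sec:constructing}, we construct local certificates and
their separators together. This proves the sparse Positivstellensatz from
scratch.
\item In Section~\ref{sec:localizing}, we prove membership localization by
substitution, with no bookkeeping of monomials.
\item In Section~\ref{sec:sampling}, we evaluate on the samples and finish
the proof.
\end{itemize}
Section~\ref{sec:results} compares the argument with the earlier one and
records a degree bound.

\subsection{Notation}
\label{sec:notation}

For $C\subseteq\{1,\dots,n\}$, the ring $\R[x_C]$ consists of the real
polynomials in the variables $x_i$ with $i\in C$, and $\R[x_C]_{\le\kappa}$
is its subspace of degree at most $\kappa$. Exponents
$\alpha\in\mathbb{N}^n$ are multi-indices. The ideal of polynomials that
vanish on a set $\cW$ is $\cI(\cW)$. The indices $k$ and $l$ range over
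$\{1,\dots,K\}$.

\section{Foundation}
\label{sec:foundation}

\subsection{Sparse Problems}

Fix cliques $C_1,\dots,C_K\subseteq\{1,\dots,n\}$. Clique $k$ carries an
objective term $f_k$ and finitely many constraints $g_i\ge0$
($i\in\mathcal G_k$) and $h_j=0$ ($j\in\mathcal H_k$), with all of these
polynomials in $\R[x_{C_k}]$. Let $\cF\subseteq\R^n$ be the set where every
constraint holds. We wish to bound
\[
  f^*:=\inf_{x\in\cF}f(x),\qquad f:=\sum_k f_k .
\]
Write $\Sigma_k$ for the sums of squares in $\R[x_{C_k}]$. The certificates
available to clique $k$ form its quadratic module
\[
  \cQ_k:=\Big\{\sigma_0+\sum_{i\in\mathcal G_k}g_i\sigma_i
  +\sum_{j\in\mathcal H_k}h_j\lambda_j\ \Big|\
  \sigma_0,\sigma_i\in\Sigma_k,\ \lambda_j\in\R[x_{C_k}]\Big\},
\]
whose members are nonnegative on $\cF$. Limiting all the $\sigma$'s and
$\lambda$'s to degree $2d$ defines $\cQ_{k,d}$. A family of
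\emph{separators} consists of polynomials
\[
  \tau_{kl}=-\tau_{lk}\in\R[x_{C_k\cap C_l}].
\]
By antisymmetry, $\sum_{k,l}\tau_{kl}=0$.

Convergence uses the two hypotheses that \cite{nr} adopts from \cite{gns}.
The \emph{running intersection property} asks that each $k>1$ have a parent
$\pi(k)<k$ with
\begin{equation}
  C_k\cap(C_1\cup\dots\cup C_{k-1})\subseteq C_{\pi(k)} .
  \tag{RIP}\label{eq:rip}
\end{equation}
The \emph{local Archimedean property} asks for a radius $R>0$
with\footnote{If the cliques have different radii, take the largest.}
\begin{equation}
  b_k:=R^2-\|x_{C_k}\|^2\in\cQ_k\quad\text{for all }k .
  \tag{LA}\label{eq:la}
\end{equation}

\subsection{The Sampled Hierarchy}

Fix a real variety $\cW\supseteq\cF$, not necessarily compact. At level $d$,
a \emph{residual} of clique $k$ is a polynomial
\[
  \zeta_k=f_k-\beta_k-s_k,\qquad \beta_k\in\R,\quad s_k\in\cQ_{k,d}.
\]
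Choose $\kappa=\kappa(d)\ge2d$, nondecreasing in $d$, such that every residual
of clique $k$ agrees on $\cW$ with a member of $\R[x_{C_k}]_{\le\kappa}$. This
holds, for instance, if $\kappa$ bounds the degrees of the residuals.

Each level uses a finite sample set $\cZ\subseteq\cW$. It is \emph{locally
poised} if, for each $k$, every member of $\R[x_{C_k}]_{\le\kappa}$ that
vanishes on $\cZ$ vanishes on $\cW$. It is \emph{globally poised} if the same
holds for $\R[x]_{\le\kappa}$. The \emph{separated} and \emph{coupled} bounds
are
\begin{align}
  \bsep_d&:=\sup\Big\{\sum_k\beta_k\ \Big|\
     \zeta_k=\sum_l\tau_{kl}\ \text{ on }\cZ\ \text{ for all }k\Big\},
     \label{eq:sep}\\
  \bcpl_d&:=\sup\Big\{\sum_k\beta_k\ \Big|\
     \sum_k\zeta_k=0\ \text{ on }\cZ\Big\}.
     \label{eq:cpl}
\end{align}
The unknowns are the $\beta_k$, the $s_k$, and separators of degree at most
$\kappa$. Both problems are semidefinite programs in the Gram matrices of the
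$\sigma$'s and $\lambda$'s.

The following statement collects Theorem~5.2 of \cite{nr}, which is part
(iii), and the conclusions about the hierarchy in Section~5.1 of that paper.

\begin{theorem}[Separated Hierarchy, Nezvadovitz--Rosen]
\label{thm:main}
At every level, let the samples be locally poised in \eqref{eq:sep} and
globally poised in \eqref{eq:cpl}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{Validity.} Both bounds are nondecreasing in $d$, and
$\bsep_d\le\bcpl_d\le f^*$.
\item \textup{Convergence.} Under \eqref{eq:rip} and \eqref{eq:la},
$\bsep_d\to f^*$. This remains true if separators are allowed only on the
$K-1$ pairs $\{k,\pi(k)\}$.
\item \textup{Membership localization.} For arbitrary cliques, let
$\kappa\in\mathbb N$ and let $\cA\subseteq\R[x]$ be any set such that
\begin{equation}
  \cA\cap\sum_k\R[x_{C_k}]_{\le\kappa}
  =\sum_k\big(\cA\cap\R[x_{C_k}]_{\le\kappa}\big).
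  \label{eq:decomp}
\end{equation}
Polynomials $\zeta_k\in\R[x_{C_k}]_{\le\kappa}$ then satisfy
$\sum_k\zeta_k\in\cA$ exactly when some separators of degree at most $\kappa$
give $\zeta_k-\sum_l\tau_{kl}\in\cA$ for every $k$.
\item \textup{Exactness.} If \eqref{eq:decomp} holds for $\cA=\cI(\cW)$ and
$\kappa=\kappa(d)$, then $\bsep_d=\bcpl_d$.
\end{enumerate}
\end{theorem}

\section{Constructing Separators}
\label{sec:constructing}

Assume \eqref{eq:rip} and \eqref{eq:la} throughout this section, and let
$X:=[-R,R]^n$. We move from positivity on $\cF$ to positivity on $X$, then to
a nonnegative table, and finally to nonnegative clique tables.

\subsection{Absorbing Constraints}

The first move is the penalty argument of \cite{schweighofer,gns}.

\begin{lemma}[Penalty]
\label{lem:penalty}
If a polynomial $p$ is positive on $\cF$, then there are $w_k\in\cQ_k$ such
that $p-\sum_kw_k>0$ on $X$.
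\end{lemma}

\begin{proof}
Write each equality as two inequalities, and scale all inequalities $g\ge0$ so
that $g\le1$ on $X$. For $r\ge1$, let $w_{k,r}\in\cQ_k$ be the sum of
$g(1-g)^{2r}$ over the inequalities of clique $k$. On $X$, each such term is
nonincreasing in $r$, with limit $0$ where $g\ge0$ and $-\infty$ where $g<0$.
The compact sets $\{x\in X\mid p(x)\le\sum_kw_{k,r}(x)\}$ are therefore nested
and have empty intersection, so one of them is empty.
\end{proof}

\subsection{Tabulating Polynomials}

The coordinates $t_i:=(R+x_i)/(2R)$ identify $X$ with $[0,1]^n$. For $N\ge1$,
a \emph{table} is a function $a:\{0,\dots,N\}^n\to\R$. It has \emph{scope} $C$
if $a(v)$ depends only on the $v_i$ with $i\in C$. The linear map
\begin{equation}
  \cB a:=\sum_v a(v)\prod_i\binom{N}{v_i}t_i^{v_i}(1-t_i)^{N-v_i}
  \label{eq:bernstein}
\end{equation}
sends a table to the polynomial with those Bernstein coefficients.

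\begin{lemma}[Bernstein Tables]
\label{lem:tables}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $a$ has scope $C$, then $\cB a\in\R[x_C]$. If $a\ge0$ has scope
$C_k$, then $\cB a\in\cQ_k$.
\item Let $q_k\in\R[x_{C_k}]$ satisfy $\sum_kq_k>0$ on $X$. For large $N$,
there are tables $a_k$ of scope $C_k$ with $\cB a_k=q_k$ and $\sum_ka_k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $i\notin C$, the $i$th factor in \eqref{eq:bernstein} sums to $1$ over
$v_i$ by the binomial theorem. So both the sum and the product may be
restricted to the coordinates in $C$. For the second claim, the cone
$\Sigma_k+b_k\Sigma_k\subseteq\cQ_k$ contains $1$ and is closed under
products. It also contains $t_i$ and $1-t_i$ for $i\in C_k$, because
\begin{equation}
  2R\,(R\pm x_i)=(R\pm x_i)^2+\sum_{j\in C_k\setminus\{i\}}x_j^2+b_k .
  \label{eq:ball}
\end{equation}

(b) Expand each $q_k$ in monomials $t^\alpha$, and take $N$ at least as large
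as every exponent. Form $a_k$ by replacing $t^\alpha$ with the table
\begin{equation}
  e_\alpha(v):=\prod_i\binom{v_i}{\alpha_i}\Big/\binom{N}{\alpha_i}
  =\prod_i\ \prod_{0\le j<\alpha_i}\frac{v_i/N-j/N}{1-j/N}.
  \label{eq:monomial}
\end{equation}
Then $a_k$ has scope $C_k$. The identity
$\binom{N}{v_i}\binom{v_i}{\alpha_i}
=\binom{N}{\alpha_i}\binom{N-\alpha_i}{v_i-\alpha_i}$
and the binomial theorem give $\cB e_\alpha=t^\alpha$, so $\cB a_k=q_k$. By
\eqref{eq:monomial}, $e_\alpha(v)-(v/N)^\alpha\to0$ uniformly in $v$ as
$N\to\infty$. Hence $\sum_ka_k(v)$ is uniformly close to the value of
$\sum_kq_k$ at $t=v/N$, which is at least $\min_X\sum_kq_k>0$.
\end{proof}

\subsection{Eliminating Variables}

A single table $a_k$ may still have negative entries. To remove them, each
clique passes its minima to its parent.

\begin{lemma}[Elimination]
\label{lem:elimination}
Let $a_k$ be tables of scope $C_k$ with $\sum_ka_k\ge0$. There are tables
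$\mu_k$ of scope $C_k\cap C_{\pi(k)}$ for $k>1$ such that, with $\mu_1:=0$,
\[
  \hat a_k:=a_k-\mu_k+\sum_{l\,:\,\pi(l)=k}\mu_l\ \ge\ 0
  \quad\text{for all }k .
\]
\end{lemma}

\begin{proof}
The case $K=1$ is the hypothesis. For $K>1$, let $\mu_K$ be the minimum of
$a_K$ over the coordinates in $C_K\setminus C_{\pi(K)}$, so that
$a_K-\mu_K\ge0$. By \eqref{eq:rip}, no other $a_k$ depends on those
coordinates, so $a_1+\dots+a_{K-1}+\mu_K\ge0$. Add $\mu_K$ to $a_{\pi(K)}$ and
apply induction to the first $K-1$ tables.
\end{proof}

Applying $\cB$ now turns the minima into separators and the nonnegative tables
into certificates.

\begin{theorem}[Separated Positivstellensatz]
\label{thm:separated}
Assume \eqref{eq:rip} and \eqref{eq:la}. If $p_k\in\R[x_{C_k}]$ and
$\sum_kp_k>0$ on $\cF$, then there are separators, zero except on the pairs
$\{k,\pi(k)\}$, such that $p_k-\sum_l\tau_{kl}\in\cQ_k$ for every $k$.
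\end{theorem}

\begin{proof}
Take $w_k$ from Lemma~\ref{lem:penalty} for $p=\sum_kp_k$. Take $a_k$ from
Lemma~\ref{lem:tables}(b) for $q_k=p_k-w_k$, and then $\mu_k$ from
Lemma~\ref{lem:elimination}. Set
$\tau_{k,\pi(k)}=-\tau_{\pi(k),k}:=\cB\mu_k$ for $k>1$, and set all other
$\tau_{kl}$ to zero. By Lemma~\ref{lem:tables}(a), these are separators and
\[
  p_k-\sum_l\tau_{kl}=w_k+\cB\hat a_k\in\cQ_k . \qedhere
\]
\end{proof}

Summing over $k$ gives $\sum_kp_k\in\cQ_1+\dots+\cQ_K$, which is the sparse
Positivstellensatz. The case $K=1$ is Putinar's theorem.

For a small illustration, take $C_1=\{1,2\}$, $C_2=\{2,3\}$,
$\varepsilon>0$, and
\[
  q_1=\varepsilon+t_2+t_1(1-t_2),\qquad q_2=t_3(1-2t_2).
\]
With $N=1$, the tables hold the values at the corners of the cube. Minimizing
$a_2$ over $v_3$ gives $\mu_2(0)=0$ and $\mu_2(1)=-1$. Thus $\tau_{21}=-t_2$
and
\[
  q_1-\tau_{12}=\varepsilon+t_1(1-t_2),\qquad
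  q_2-\tau_{21}=t_2(1-t_3)+(1-t_2)t_3 .
\]
Minimizing $q_2$ itself, as in \cite{gns}, would give the nonpolynomial
function $\min\{0,1-2t_2\}$, which must then be approximated to within a
fraction of $\varepsilon$.

\section{Localizing Membership}
\label{sec:localizing}

We now allow arbitrary cliques and drop both \eqref{eq:rip} and \eqref{eq:la}.
We again remove the last clique and induct. Since we are splitting an equation
this time, substitution takes the place of minimization.

\begin{lemma}[Zero Sums]
\label{lem:zero}
If $p_k\in\R[x_{C_k}]_{\le\kappa}$ and $\sum_kp_k=0$, then there are
separators of degree at most $\kappa$ with $p_k=\sum_l\tau_{kl}$ for every $k$.
\end{lemma}

\begin{proof}
The case $K=1$ is trivial. For $K>1$, let $\rho$ set every variable outside
$C_K$ to zero, and put $\tau_{kK}=-\tau_{Kk}:=\rho p_k$ for $k<K$. Applying
$\rho$ to $\sum_kp_k=0$ gives $p_K=\sum_{k<K}\tau_{Kk}$. Hence the $K-1$
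polynomials $p_k-\tau_{kK}\in\R[x_{C_k}]_{\le\kappa}$ sum to zero, and
induction supplies the other separators.
\end{proof}

The passage from zero sums to a general set $\cA$ is the same as in \cite{nr}.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)}]
By \eqref{eq:decomp}, $\sum_k\zeta_k\in\cA$ exactly when
$\sum_k(\zeta_k-u_k)=0$ for some $u_k\in\cA\cap\R[x_{C_k}]_{\le\kappa}$. By
Lemma~\ref{lem:zero} and antisymmetry, that equation holds exactly when
separators of degree at most $\kappa$ give $u_k=\zeta_k-\sum_l\tau_{kl}$ for
every $k$.
\end{proof}

\section{Evaluating on Samples}
\label{sec:sampling}

What remains follows from the definition of poisedness.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i), (ii), (iv)}]
By poisedness and the choice of $\kappa$, the equations in \eqref{eq:sep} and
\eqref{eq:cpl} hold on $\cZ$ if and only if they hold on $\cW$. We therefore
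read both programs on $\cW$.

(i) Both feasible sets grow with $d$. Summing the equations of \eqref{eq:sep}
gives the equation of \eqref{eq:cpl}. The latter gives
$f-\sum_k\beta_k=\sum_ks_k\ge0$ on $\cF\subseteq\cW$.

(ii) Choose any $\beta_k$ with $\sum_k\beta_k<f^*$.
Theorem~\ref{thm:separated}, applied to $p_k=f_k-\beta_k$, gives $s_k\in\cQ_k$
and separators on the pairs $\{k,\pi(k)\}$ such that
$f_k-\beta_k-s_k=\sum_l\tau_{kl}$ identically. These are feasible for
\eqref{eq:sep} at every sufficiently large level.

(iv) Replace each residual by a member of $\R[x_{C_k}]_{\le\kappa}$ that
agrees with it on $\cW$. Part (iii) with $\cA=\cI(\cW)$ then says that the two
programs admit the same $\beta_k$ and $s_k$.
\end{proof}

The ordering of ambient-variety bounds in \cite[Theorem~3.1]{nr} is also
visible once the programs are read on $\cW$: shrinking $\cW$ only removes
equations.

\begin{remark}[Implemented form]
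The program solved in \cite{nr} makes four economies in \eqref{eq:sep}. None
changes its value, so Theorem~\ref{thm:main} applies to it as well.
\begin{enumerate}
\item Multipliers are dropped for those $h_j$ that vanish on $\cW$. These
terms are zero at every sample.
\item Each monomial vector $\nu$ is replaced by a basis $\varphi=S\nu$ of the
same functions on $\cZ$, so that $\nu=T\varphi$ on $\cZ$ for some matrix $T$.
The maps $G\mapsto T^\top GT$ and $G\mapsto S^\top GS$ convert Gram matrices
back and forth, preserving sampled values and semidefiniteness. Separator
coefficients convert by $T^\top$ and $S^\top$.
\item Separators are centered. The constants removed can be absorbed into the
$\beta_k$, whose sum is unchanged by antisymmetry.
\item Each monomial is allowed only on the edges of a tree spanning the
cliques that contain its variables. Moving a term of $\tau_{kl}$ onto every
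edge of the tree path from $k$ to $l$ changes no clique's separator sum. Under
\eqref{eq:rip}, the pairs $\{k,\pi(k)\}$ contain such a tree for every
monomial: if $C_k$ and an earlier clique contain its variables, so does
$C_{\pi(k)}$.
\end{enumerate}
\end{remark}

\section{Results}
\label{sec:results}

\subsection{Comparison of Proofs}

Table~\ref{tab:comparison} lists what each route to convergence requires. The
earlier route could be shortened by using Lemma~\ref{lem:tables} on each
clique in place of Cassier's theorem. Even then it would contain a version of
each of our three lemmas. It would also still need the continuity proof, the
Weierstrass approximations, the division of the margin, and the recovery of
separators from the finished certificate. Reversing the order removes these
four steps and adds none.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}(ii).}
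\label{tab:comparison}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Step & Route of \cite{nr} through \cite{gns} & This work\\
\midrule
Absorb the constraints & penalty & same penalty\\
Eliminate a clique & value function, proved continuous & minimum in a finite table\\
Return to polynomials & Weierstrass theorem, $K-1$ times & apply $\cB$, with no error\\
Keep positivity & margin divided at each step & no loss\\
Certify the pieces & Cassier's theorem, cited & Lemma~\ref{lem:tables}, proved\\
Obtain tree separators & localization, then rerouting & they are the $\cB\mu_k$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Degrees on a Box}

Because elimination is exact, the sparse certificate exists as soon as the
Bernstein table of the whole polynomial is nonnegative. Dense estimates of the
kind in \cite{garloff,dkl} therefore carry over unchanged.

\begin{corollary}[Degree Bound]
\label{cor:degree}
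Assume \eqref{eq:rip}. Let $q_k\in\R[t_{C_k}]$ satisfy
$\sum_kq_k=\sum_\alpha c_\alpha t^\alpha\ge\varepsilon>0$ on $[0,1]^n$.
Suppose that $N\ge1$ is at least every exponent in the $q_k$, and that
\[
  N\ \ge\ \frac1\varepsilon\sum_\alpha|c_\alpha|\sum_i\binom{\alpha_i}{2}.
\]
Then there are separators on the pairs $\{k,\pi(k)\}$ such that each
$q_k-\sum_l\tau_{kl}$ is a nonnegative combination of the products
$\prod_{i\in C_k}t_i^{v_i}(1-t_i)^{N-v_i}$.
\end{corollary}

\begin{proof}
Independently for each $i$, draw $\alpha_i$ times with replacement from an urn
of $N$ balls, of which $v_i$ are marked. All draws are marked with probability
$(v/N)^\alpha$. Conditioned on no ball being drawn twice, this probability is
$e_\alpha(v)$. The two differ by at most the probability of a repeat, which is
at most $\sum_i\binom{\alpha_i}{2}/N$. So the tables built from
\eqref{eq:monomial} satisfy $\sum_ka_k\ge0$. Apply
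Lemma~\ref{lem:elimination} and then $\cB$, as in
Theorem~\ref{thm:separated}.
\end{proof}

For $R=1$, the identity $2(1\pm x_i)=(1\pm x_i)^2+(1-x_i^2)$ places these
products in the preordering generated by the $1-x_i^2$ with $i\in C_k$, with
degree at most $2N$ in each variable. For such certificates,
\cite[Theorem~2]{kmr} gives degree $O(\varepsilon^{-(\omega+3)/2})$, where
$\omega$ is the largest clique size. Corollary~\ref{cor:degree} gives
$O(\varepsilon^{-1})$. We do not claim that this is optimal, and much sharper
bounds have been announced for dense SOS certificates \cite{optimal}.

\section{Conclusion}
\label{sec:conclusion}

The separators that make the hierarchy of \cite{nr} converge can be taken to
be dynamic-programming tables written in the Bernstein basis. This proves
convergence under the original hypotheses without citing a Positivstellensatz,
while localization at fixed degree needs only substitution. The construction
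is a proof device: its clique tables have $(N+1)^{|C_k|}$ entries, and it does
not explain the small gaps observed at $d=1$ in the experiments of \cite{nr}.

\end{document}
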